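# The Complexity–Accuracy Tradeoff at Every Block Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Information Bottleneck (IB) curve gives the relevant information that a code of a given rate can preserve, in the limit of long blocks over a fixed alphabet. We determine this quantity at every block length $n$, at every rate and for every source with $I(X;Y)<\infty$, up to an explicit error. If the target takes $k$ values the error is $O(\log(nk)/n)$, with an absolute constant and no dependence on the data alphabet. The formula shows that the IB-curve can be missed by order $n^{-1/2}$, even at an interior rate of a finite source, and it gives the exact coefficient. It also gives the worst gap over all sources, with the sharp constant both for binary targets and for large $k$.

## 1 Introduction

A representation of data is useful when it is short and still predicts a target variable. The Information Bottleneck of Tishby, Pereira and Bialek [17] expresses both demands by mutual information. Gilad-Bachrach, Navot and Tishby [4] gave this tradeoff an operational meaning. They proved that for finite alphabets the IB-curve is the limit of what block codes achieve as the block length grows.

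In learning problems this order of limits is rarely met. The data alphabet is usually far larger than any block, and is often continuous. The joint distribution may have many zeros, and little is known about the regularity of its IB solutions. One would therefore like a coding theorem that holds for each block length and each source, with an error that is known in advance.

We prove such a theorem here. Let $\jmath_s(x)$ be the contribution of the sample $x$ to the optimal IB Lagrangian at slope $s$. According to the IB-curve, the information lost on a block of $n$ samples at rate $R$ is
$$\sup_s\ E\Big[\sum_{i=1}^n\jmath_s(X_i)-snR\Big].$$
We show that the loss of the best code is obtained by exchanging the supremum and the expectation. A good code uses the IB solutions of all slopes at once, and each input block selects its own slope.

### 1.1 Summary of Results

- In section 2 we define the finite length problem and the function $\jmath_s$. Earlier work is discussed in section 3.
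- In section 4 we prove the coding theorem. Its direct part uses the coordinatewise criterion of [4]. Its converse holds even for the information between the message and the whole target block.
- In section 5 we evaluate the formula for finite sources. The finite length curve is a Gaussian smoothing of the IB-curve. This gives the exact second order term at corners of the curve and at its end point.
- In section 6 we find the worst source. For $R\le\frac12\log k$ the largest gap to the IB-curve is about $\sqrt{R(\log k-R)/(2\pi n)}$. For $k=2$ we find the exact constant at every rate.

### 1.2 Preliminaries and Notation

The pairs $(X_i,Y_i)$ are i.i.d. copies of $(X,Y)$ over standard Borel alphabets, and $I(X;Y)<\infty$. Logarithms are natural. We write $p_x$ for the law of $Y$ given $X=x$, and
$$d(x,q)=D_{KL}[p_x\|q],\qquad d_0(x)=d(x,p_Y).$$

A *representation* is a finite valued variable $\hat X$ with $\hat X\to X\to Y$. If $q_{\hat x}$ is the law of $Y$ given $\hat X=\hat x$, then
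$$I(X;Y)-I(\hat X;Y)=E\,d(X,q_{\hat X}),\tag{1}$$
and no other choice of the $q_{\hat x}$ makes the right side smaller.

For a function $h$, let $\sigma(h)$ be the standard deviation of $h(X)$, and let $G(h)=n^{-1/2}\sum_i(h(X_i)-Eh)$. We denote a standard normal variable by $N$, and positive and negative parts by $u_+,u_-\ge0$. We use three standard estimates.

- *Berry–Esseen* [14]. The distribution function of a sum of independent $\xi_i$ with total variance $\sigma^2$ is within $0.56\sum E|\xi_i-E\xi_i|^3/\sigma^3$ of the matching normal one.
- *Mean central limit theorem* [5]. For 1-Lipschitz $\phi$,
$$|E\phi(G(h))-E\phi(\sigma(h)N)|\le \frac{E|h-Eh|^3}{\sigma(h)^2\sqrt n}.\tag{2}$$
The left side is also at most $2\sigma(h)$, so it is $O(\|h\|_3\,n^{-1/6})$.
- *Rosenthal* [13]. For $p\ge2$, $\|G(h)\|_p\le C_p(\|h\|_2+n^{1/p-1/2}\|h\|_p)$.

## 2 Problem Setting

It is convenient to measure accuracy by the information that is lost.

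**Definition 1 (Loss at Length $n$).** A code of length $n$ and rate $R\ge 0$ consists of an encoder $f:\mathcal X^n\to\{1,\dots,M\}$ with $M\le e^{nR}$, and a decoder $g$ into $\hat{\mathcal X}^n$, where $\hat{\mathcal X}$ is any finite set. With $\hat X^n=g(f(X^n))$, define
$$D_n(R)=I(X;Y)-\sup_{f,g}\frac1n\sum_{i=1}^nI(\hat X_i;Y_i),\qquad \bar D_n(R)=I(X;Y)-\sup_f\frac1nI(f(X^n);Y^n).$$

The first criterion is the $Y$-information of [4]. Since the $Y_i$ are independent, $\bar D_n\le D_n$.

**Definition 2 (IB-Loss).** $D(R)=I(X;Y)-\sup\{I(\hat X;Y):I(X;\hat X)\le R\}$.

The theorem of [4] states that $D_n(R)\to D(R)$ for finite alphabets.

For $0<s\le1$ and a probability measure $Q$ on the laws on $\mathcal Y$, put
$$\jmath_{s,Q}(x)=-s\log\int e^{-d(x,q)/s}\,Q(dq).$$
Let $F(s)$ be the infimum of $E\jmath_{s,Q}(X)$ over finitely supported $Q$. The next lemma is a special case of Csiszár's duality theory [1]. We include a short proof.

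**Lemma 1.** *There is a function $\jmath_s\ge0$ such that $\jmath_{s,Q}\to\jmath_s$ in $L^1$ along every minimizing sequence. For every $q$ it satisfies*
$$E\,e^{(\jmath_s(X)-d(X,q))/s}\le1.\tag{3}$$

*Proof.* The functions $Z_Q=e^{-\jmath_{s,Q}/s}$ take values in $[0,1]$ and form a convex set. Let $A=\sup E\log Z_Q$. On $(0,1]$ we have
$$\log\tfrac{a+b}2\ge\tfrac12(\log a+\log b)+\tfrac18(a-b)^2,$$
so all maximizing sequences converge in $L^2$ to a single limit $Z$. By Fatou's lemma $E\log Z\ge A$.

Every $Z'$ in the $L^2$ closure of the set satisfies $E\log Z'\le A$. To see this, mix its approximants with weight $\epsilon$ of $e^{-d_0/s}$, use dominated convergence, and let $\epsilon\to0$. Hence $E\log Z=A$, and Scheffé's lemma gives $L^1$ convergence to $\jmath_s=-s\log Z$.

Finally take $Z'=(1-\epsilon)Z+\epsilon e^{-d(\cdot,q)/s}$. Then $\epsilon^{-1}E\log(Z'/Z)\le0$, and Fatou's lemma gives (3) as $\epsilon\to0$. □

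For a representation $\hat X$ define its pointwise loss and pointwise rate by
$$\delta(x)=E[d(X,q_{\hat X})\mid X=x],\qquad r(x)=D_{KL}[p(\hat x|x)\|p(\hat x)],$$
and put
$$\rho_s=\delta+sr-\jmath_s .$$

**Lemma 2.** *Let $\rho$ be either $\rho_s$ or $\jmath_{s,Q}-\jmath_s$. Then*
$$Ee^{-\rho/s}\le1,\qquad Ee^{-\rho}\le1,\qquad E\rho\ge 0,\qquad E|\rho|\le E\rho+\sqrt{8E\rho}.\tag{4}$$
*Moreover $\jmath_1=d_0$ and*
$$D(R)=\sup_{0<s\le1}[F(s)-sR].\tag{5}$$

*Proof.* For $\jmath_{s,Q}-\jmath_s$ the first inequality is the $Q$-average of (3). If $Q$ is the law of $q_{\hat X}$, then $\jmath_{s,Q}\le\delta+sr$ by Jensen's inequality, which covers $\rho_s$. The second and third inequalities also follow from Jensen's inequality. Since $e^{-u}-1+u\ge u_-^2/2$, we have $E\rho_-^2\le2E\rho$, which gives the fourth.

By (1) and $E\rho_s\ge0$,
$$F(s)\le\inf_{\hat X}\,[I(X;Y)-I(\hat X;Y)+sI(X;\hat X)].$$
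The representation $p(q|x)\propto Q(q)e^{-d(x,q)/s}$ has value at most $E\jmath_{s,Q}$, so equality holds. For $s=1$, data processing shows that the point mass at $p_Y$ is optimal. The function $D$ is convex by time sharing, nonincreasing, and at least $D(0)-R$. Convex duality now gives (5). □

We use (5) to define $D$ on all of $\mathbb R$. The extended function is 1-Lipschitz.

**Definition 3 (Block Loss).** Let $\mathcal S=\{e^{-j/n}:j=0,1,2,\dots\}$. The *block loss* of $x^n$ at rate $R$ is
$$\Lambda(x^n)=\sup_{s\in\mathcal S}\Big[\sum_{i=1}^n\jmath_s(x_i)-snR\Big].$$

Letting $s\to0$ shows that $\Lambda\ge0$. Only single letter IB solutions are needed to compute it.

## 3 Relation to Finite Length Rate Distortion Theory

By (1), IB coding is lossy coding under the unbounded distortion measure $d$, with a continuum of reproduction points [6].

For a fixed finite distortion matrix, Zhang, Yang and Wei [21] showed under regularity conditions that the expected distortion exceeds its limit by a multiple of $\log n/n$. Yang and Zhang [20] extended the direct part to abstract alphabets. These results are asymptotic at a fixed source and rate. Variable length codes are always within a logarithmic term of the limit [11], and Fan [3] recently found the coefficient. Section 5 shows that fixed length IB codes need not be that close. The probability of excess distortion, which is a different criterion, is studied in [9, 10, 12, 16, 19].

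Three earlier approaches come closest to ours.

- Type covering expresses $D_n$ through the curve of the empirical distribution. Its error grows with $|\mathcal X|$, and it is of no use when $|\mathcal X|>n$.
- Elkayam and Feder [2] give one-shot bounds on expected distortion. They involve an optimization over all distributions on reproduction blocks.
- Shkel and Verdú [15] give one-shot bounds for the case $Y=X$. In that case our $\Lambda$ reduces to $(-\log p(x^n)-nR)_+$.

The function $\jmath_s$ is a rescaled form of the tilted information. Its use in a converse at a fixed slope comes from [7, 9], and mixture codebooks are studied in [8]. Our contribution is to show that a mixture over the single parameter $s$ meets the best of these converse bounds on each block, whatever the alphabets.

## 4 The Coding Theorem

The error of the theorem is measured by
$$L_n=\log(2n+2)+E\max_{i\le n}d_0(X_i).$$
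Since $d_0$ is integrable, $L_n=o(n)$. If $|\mathcal Y|=k$, then $Ee^{d_0}\le E\sum_yp_X(y)^2/p_Y(y)\le k$, and so $L_n\le\log(2n(n+1)k)$.

**Theorem 1.** *For every source with $I(X;Y)<\infty$, every $n\ge1$ and every $R\ge0$,*
$$E\Lambda(X^n)-\log(n+1)-2\ \le\ n\bar D_n(R)\ \le\ nD_n(R)\ \le\ E\Lambda(X^n)+12L_n .$$

The proof uses only the independence of the pairs. It applies unchanged when their laws differ, with each coordinate having its own $\jmath_s$ and $d_0$.

### 4.1 The Block Loss is a Lower Bound

The first lemma lets us use all slopes at once.

**Lemma 3.** *If $Ee^{W_s/s}\le1$ for every $s\in\mathcal S$, then $E(\sup_sW_s)_+\le\log(n+1)+2$.*

*Proof.* For $u\ge1$, Markov's inequality gives
$$\Pr(\sup_s W_s>u)\le\sum_{j\ge0}\exp(-ue^{j/n})\le e^{-u}\sum_{j\ge0}e^{-j/n}\le(n+1)e^{-u}.$$
Bound the probability by 1 for $u\le\log(n+1)+1$ and integrate. □

The second is a functional form of the tensorization in [18]. For a law $\mathbf q$ on $\mathcal Y^n$, write $d(x^n,\mathbf q)=D_{KL}[\prod_ip_{x_i}\|\mathbf q]$.

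**Lemma 4.** *For every $\mathbf q$,*
$$E\exp\Big(\frac1s\Big[\sum_i\jmath_s(X_i)-d(X^n,\mathbf q)\Big]\Big)\le1.$$

*Proof.* Let $\bar q_i$ be the average of $\mathbf q(\cdot\,|y^{i-1})$ under $\prod_{l<i}p_{x_l}$. It depends only on $x^{i-1}$. The chain rule and the convexity of divergence give $d(x^n,\mathbf q)\ge\sum_id(x_i,\bar q_i)$. Now integrate out $X_n,\dots,X_1$ in this order, using (3) each time. □

*Proof (Lower bound in theorem 1).* Let $\mathbf q_m$ be the law of $Y^n$ given $f(X^n)=m$, and put
$$W_s=\sum_i\jmath_s(X_i)-snR-\min_md(X^n,\mathbf q_m).$$
By lemma 4, $Ee^{W_s/s}\le Me^{-nR}\le1$. Applying (1) to the block and then lemma 3,
$$nI(X;Y)-I(f(X^n);Y^n)\ge E\min_md(X^n,\mathbf q_m)\ge E\Lambda-\log(n+1)-2.\qquad\square$$

### 4.2 Achievability of the Block Loss

A codeword is a sequence $(q_1,\dots,q_n)$ of laws on $\mathcal Y$. We connect the IB solutions into a continuous path and draw codewords from all points of the path. For each input block we then find a point whose rate on that block matches the available rate.

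Let $s_j=e^{-j/n}$. Let $Q_1$ be the point mass at $p_Y$. For the other $s\in\mathcal S$ choose finitely supported $Q_s$ such that
$$n\sum_{s\in\mathcal S}E|\jmath_{s,Q_s}-\jmath_s|\le\tfrac14 .$$
Define $\Lambda'$ like $\Lambda$, with $\jmath_{s,Q_s}$ in place of $\jmath_s$. Then $\Lambda'\ge0$ and $E\Lambda'\le E\Lambda+\frac14$.

Extend $Q_t$ to all $t\in(0,1]$ by linear interpolation. The codeword distribution is
$$\Pi=\sum_{j\ge0}(1-e^{-1/n})\,s_j\int_0^1\big((1-a)Q_{s_j}+aQ_{s_{j+1}}\big)^{\otimes n}da .$$

**Lemma 5.** *For every $t\in(0,1]$, $\Pi\ge t(n+1)^{-2}Q_t^{\otimes n}$.*

*Proof.* If $s_{j+1}\le t\le s_j$, the weight of the $j$'th term is at least $t/(n+1)$. Expand the product and use
$$\int_0^1a^m(1-a)^{n-m}da=\frac1{(n+1)\binom nm}\ge\frac{\max_a a^m(1-a)^{n-m}}{n+1}.\qquad\square$$

**Lemma 6.** *If $S$ is a sum of $n$ independent variables with values in $[0,B]$, then $\Pr(|S-ES|\le3B)\ge1/(2\sqrt n)$.*

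*Proof.* Let $\sigma\le B\sqrt n/2$ be the standard deviation of $S$. If $\sigma\le2B$, Chebyshev's inequality gives at least $5/9$. Otherwise $a=3B/\sigma<3/2$, so $\Pr(|N|\le a)\ge0.57a$. The Berry–Esseen bound then gives at least $(1.71-1.12)B/\sigma\ge1/\sqrt n$. □

Now fix $x^n$, and put
$$B=\log(2n+2)+\max_id_0(x_i),\qquad \tilde d_i(q)=\min\{d(x_i,q),B\}.$$
Let $S=\sum_i\tilde d_i(q_i)$ be the truncated loss of a codeword.

**Lemma 7.** *If $nR>7B$, then $\Pi\big(S\le\Lambda'(x^n)+11B\big)\ge8ne^{-nR}$.*

*Proof.* Define
$$\Phi(t,Q)=-t\sum_i\log\int e^{-\tilde d_i(q)/t}Q(dq)\ \in[0,nB].$$
This function is convex in $Q$ and nondecreasing in $t$, while $\Phi/t$ is nonincreasing in $t$.

Let $P_t$ be the product measure with density $e^{(\Phi(t,Q_t)-S)/t}$ relative to $Q_t^{\otimes n}$, and let $\mu(t)$ be the mean of $S$ under $P_t$. The function
$$\kappa(t)=D_{KL}[P_t\|Q_t^{\otimes n}]=\frac{\Phi(t,Q_t)-\mu(t)}t$$
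is continuous and nonnegative, and $\kappa(1)=0$. By the intermediate value theorem there is a $t\in(0,1)$ with
$$\kappa(t)+7B/t=nR.\tag{6}$$

For this $t$, lemma 6 applied under $P_t$ gives
$$Q_t^{\otimes n}(S\le\mu(t)+3B)\ge\frac{e^{-\kappa(t)-3B/t}}{2\sqrt n}=\frac{e^{4B/t}e^{-nR}}{2\sqrt n}.$$
Since $te^{4B/t}\ge e^{4B}\ge16(n+1)^4$, lemma 5 shows that this event has $\Pi$-probability at least $8ne^{-nR}$.

By (6), $\mu(t)+3B=\Phi(t,Q_t)-tnR+10B$. By convexity in $Q$, it remains to show that
$$\Phi(t,Q_s)-tnR\le\Lambda'+B$$
for each of the two points $s\in\mathcal S$ adjacent to $t$. We know that $\Phi(s,Q_s)-snR\le\Lambda'$. If $s\ge t$, then
$$\Phi(t,Q_s)-tnR\le\tfrac ts\big[\Phi(s,Q_s)-snR\big]+(1-\tfrac ts)nB\le\Lambda'+B .$$
If $s\le t$, then
$$\Phi(t,Q_s)-tnR\le\Phi(s,Q_s)+(1-\tfrac st)nB-snR\le\Lambda'+B .\qquad\square$$

*Proof (Achievability in theorem 1).* Let $M=\lfloor e^{nR}\rfloor$. The codebook consists of the word $(p_Y,\dots,p_Y)$ and $M-1$ independent draws from $\Pi$. Fix $x^n$.

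If $nR\le7B$, the constant word has $S=\sum_i d_0(x_i)\le\Lambda'+7B$. Otherwise $M-1\ge e^{nR}/2$. By lemma 7 some word then has $S\le\Lambda'+11B$, except with probability at most $e^{-4n}$. Since always $S\le nB$, in both cases the smallest $S$ has expectation at most $\Lambda'+11.02B$. Averaging over $X^n$, some codebook satisfies
$$E\min S\le E\Lambda+\tfrac14+11.02L_n .$$

Replace every symbol $q$ of this codebook by $q^\circ=(nq+p_Y)/(n+1)$. Then $d(x_i,q^\circ)\le\tilde d_i(q)+1/n$. Let the encoder choose a word that minimizes $S$, and let the decoder output the modified word. Applying (1) in each coordinate,
$$nD_n(R)\le E\Lambda+\tfrac54+11.02L_n\le E\Lambda+12L_n,$$
because $L_n\ge\log4$. □

We recover the limit theorem of [4], now for arbitrary alphabets.

**Corollary 1.** *$D_n(R)$ and $\bar D_n(R)$ converge to $D(R)$.*

*Proof.* For any representation with $I(X;\hat X)\le R$,
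$$\Lambda\le\sum_i\delta(X_i)+\Big(\sum_i r(X_i)-nR\Big)_++\sup_{s\in\mathcal S}\Big[-\sum_i\rho_s(X_i)\Big].$$
By (4), lemma 3 and the law of large numbers, $\limsup E\Lambda/n\le D(R)$. Conversely $E\Lambda/n\ge\sup_{\mathcal S}[F(s)-sR]$, which tends to $D(R)$ by (5) and the continuity of $F$. □

## 5 Properties of the Finite Length Curve

In this section $\mathcal X$ and $\mathcal Y$ are finite and $p(x)>0$. The joint distribution may have zeros. Let $\hat X$ be any representation on the IB-curve, so that $I(X;\hat X)=R_0$ and $E\delta=D(R_0)$. Put $V=\operatorname{Var}r(X)$. All statements hold for $\bar D_n$ as well as for $D_n$.

**Theorem 2.** *Fix the source and $A>0$. Uniformly over $\hat X$ and over $R\ge0$ with $|R-R_0|\le A/\sqrt n$,*
$$D_n(R)=E\,D\big(R+\sqrt{V/n}\;N\big)+O(n^{-3/4}).$$

*Proof.* The functions $\delta$, $r$ and $\jmath_s$ are nonnegative with means at most $\log|\mathcal X|$. Hence they are bounded by a constant that depends only on the source. Let
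$$b(s)=E\rho_s=D(R_0)+sR_0-F(s).$$
On a bounded interval $e^{-u}-1+u\ge cu^2$, so (4) gives $E\rho_s^2\le Cb(s)$.

Let $\chi^2$ be Pearson's statistic of $X^n$, whose mean is $|\mathcal X|-1$. By the Cauchy–Schwarz inequality, for all $s$ and all $\epsilon\in(0,1)$,
$$\Big|\sum_i\rho_s(X_i)-nb(s)\Big|\le\chi\sqrt{Cnb(s)}\le\epsilon nb(s)+C\chi^2/\epsilon.\tag{7}$$

With $W=\sum_i r(X_i)-nR$ we have
$$\Lambda=\sum_i\delta(X_i)+\sup_{s\in\mathcal S}\Big[sW-\sum_i\rho_s(X_i)\Big].$$
Define $\psi_c(w)=\sup_{0<s\le1}[sw-c\,nb(s)]$. The function $b$ is Lipschitz with constant $\log|\mathcal X|$, and $\mathcal S$ has mesh at most $1/n$. Thus by (7) the supremum above lies between $\psi_{1+\epsilon}(W)$ and $\psi_{1-\epsilon}(W)$, up to $O(1+\chi^2/\epsilon)$.

By (5), $\psi_1(w)=n[D(R_0-w/n)-D(R_0)]$. This function is 1-Lipschitz and vanishes at 0. Since $\psi_c(w)=c\psi_1(w/c)$, we get $|\psi_{1\pm\epsilon}(w)-\psi_1(w)|\le2\epsilon|w|$. Also $E|W|=O(\sqrt n)$. Choosing $\epsilon=n^{-1/4}$ gives
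$$E\Lambda=n\,E\,D\big(R-G(r)/\sqrt n\big)+O(n^{1/4}).$$
As $r$ is bounded, (2) lets us replace $-G(r)$ by $\sqrt VN$ at a cost of $O(1)$. Theorem 1 completes the proof. □

Smoothing matters most where the curve has a corner.

**Corollary 2.** *Let $R_0>0$, and let $-s_L$ and $-s_R$ be the left and right derivatives of $D$ at $R_0$. Then*
$$\sqrt n\,\big(D_n(R_0)-D(R_0)\big)\longrightarrow(s_L-s_R)\sqrt{V/2\pi}.$$
*If $V>0$ and $s_R>0$, the least rate at which $D_n\le D(R_0)$ is $R_0+z\sqrt{V/n}+o(n^{-1/2})$, where $z$ is the unique solution of*
$$s_RE(z+N)_+=s_LE(z+N)_- .$$

*Proof.* By theorem 2 and dominated convergence, for every real $z$,
$$\sqrt n\,\big(D_n(R_0+z\sqrt{V/n})-D(R_0)\big)\to\sqrt V\,[s_LE(z+N)_--s_RE(z+N)_+].$$
Take $z=0$ for the first claim. For the second, the limit is strictly decreasing in $z$ and $D_n$ is monotone. □

Corners do occur inside the curve. Let $X=(K,X')$ and $Y=(K,Y')$. Here $X'$ is a fair bit, $Y'$ is $X'$ flipped with probability $\alpha\in(0,\frac12)$, and $K$ is an independent, nonconstant, biased bit.

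By the chain rule, the preserved information has slope 1 up to $R_0=H(K)$, and then follows the curve of $(X',Y')$. The initial slope of that curve is $(1-2\alpha)^2$ [18]. Therefore
$$D_n(R_0)-D(R_0)\sim4\alpha(1-\alpha)\sqrt{\frac{\operatorname{Var}\log p(K)}{2\pi n}} .$$
So a $4\times4$ source already has an interior rate at which the gap is far larger than $\log n/n$.

For positive sources a different order appears at the end of the curve.

**Corollary 3.** *Suppose that the $p_x$ are distinct and strictly positive, and that $V=\operatorname{Var}\log p(X)>0$. Let $d_*=\min_{x\ne x'}D_{KL}[p_x\|p_{x'}]$. Then*
$$D_n(H(X))\sim\frac{d_*}{\log n}\sqrt{\frac{2V}{\pi n}} .$$

*Proof.* Apply theorem 2 with $\hat X=X$. Since $D$ vanishes beyond $H(X)$, it suffices to show that
$$D(H(X)-\epsilon)\sim d_*\,\epsilon/\log(1/\epsilon)\qquad(\epsilon\downarrow0).$$

For the upper bound take a pair $x,x'$ attaining $d_*$, and encode mass $a$ of $x$ as $x'$. This saves rate $(1+o(1))\,a\log(1/a)$ and loses at most $ad_*$.

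For the lower bound fix $\eta\in(0,d_*)$. Given $\hat X=\hat x$, let $a$ be the probability that $X$ is not its most likely value. Then $H(X|\hat X=\hat x)\le a\log(e|\mathcal X|/a)$. By continuity and compactness there are $a_0,c>0$ such that $I(X;Y|\hat X=\hat x)$ is at least $(d_*-\eta)a$ when $a\le a_0$, and at least $c$ otherwise. By Jensen's inequality, a representation with small loss $u$ therefore satisfies
$$H(X|\hat X)\le\frac{u}{d_*-\eta}\log\frac1u+O(u).$$
The rate constraint makes the left side at least $\epsilon$, and the claim follows. □

## 6 Information Bottleneck and Lossless Coding

We now ask how long a block must be to serve all sources. Let $\Delta_n(k,R)$ be the supremum of $D_n(R)-D(R)$ over all sources with $|\mathcal Y|=k\ge2$ and arbitrary $\mathcal X$. We show that the hardest case is essentially lossless coding, that is, $Y=X$ with $H(X)=R$. All constants in $O(\cdot)$ in this section are absolute.

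**Theorem 3.** *For $0\le R\le\frac12\log k$ there is a $\vartheta\in[-1,\sqrt2]$, depending on $n,k,R$, such that*
$$\Delta_n(k,R)=\frac{\sqrt{R(\log k-R)}+\vartheta}{\sqrt{2\pi n}}+O(n^{-0.53}\log k).$$
*For larger $R$, the upper bound obtained at $R=\frac12\log k$ remains valid.*

In particular, a block length of order $(\log k/\epsilon)^2$ brings every source within $\epsilon$ of its whole IB-curve.

The main step of the proof reduces the supremum in $\Lambda$ to two slopes. Put $\ell=\log k$ and $b(s)=D(R)+sR-F(s)\ge0$.

**Lemma 8.** *For every source and rate,*
$$\sqrt n\,(D_n(R)-D(R))\le\sigma(T)/\sqrt{2\pi}+O(\ell n^{-0.03}),$$
*where either $T=0$, or $T=\jmath_{s_+}-\jmath_{s_-}$ for slopes $s_-\le s_+$ with $b(s_\pm)\le\ell n^{-0.4}$. Moreover $ET_-=O(\ell n^{-0.2})$.*

*Proof.* Taking $q$ uniform in (3) gives
$$Ee^{(\jmath_s-\ell)/s}\le1,\qquad \Pr(\jmath_s>\ell+u)\le e^{-u}\quad(u\ge0).\tag{8}$$
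Hence $\|\jmath_s\|_{100}=O(\ell)$.

*Discarding extreme slopes.* Let $t$ be the largest point of $\mathcal S$ with $tnR\le\ell$. The set $\mathcal S'=\mathcal S\cap[t,\,e\,n\,t]$ has at most $2n^2$ points.

For $s<t$ we have $\jmath_{s,Q}\le\jmath_{t,Q}$, so (4) and Fatou's lemma give $Ee^{(\jmath_s-\jmath_t)/s}\le1$. For $s\in\mathcal S$ above $\mathcal S'$ we have $sR\ge\ell$. Apply lemma 3 with $W_s=\sum_i(\jmath_s-\jmath_t)(X_i)$ below $\mathcal S'$, with $W_s=\sum_i(\jmath_s(X_i)-\ell)$ above it, and with $W_s=0$ on it. Since $\sum_i\jmath_t(X_i)-tnR+\ell\ge0$, we obtain
$$E\Lambda\le nD(R)+\sqrt n\,E\max_{s\in\mathcal S'}\big[G(\jmath_s)-\sqrt n\,b(s)\big]+O(\log nk).\tag{9}$$

We shall use the following consequence of Rosenthal's inequality. For at most $2n^2$ functions with $\|h\|_{100}=O(\ell)$ and $\|h\|_2\le\eta\ell$,
$$\big\|\max_h|G(h)|\big\|_{100}=O\big(\ell n^{0.02}(\eta+n^{-0.49})\big).\tag{10}$$

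*Far slopes.* Call $s\in\mathcal S'$ *near* if $b(s)\le\ell n^{-0.4}$, and *far* otherwise. Let $G^*=\max_{\mathcal S'}|G(\jmath_s)|$. Deleting the far slopes lowers the maximum in (9) by at most $(2G^*-\ell n^{0.1})_+$. By (10), this has mean at most
$$4E(G^*)^2/(\ell n^{0.1})=O(\ell n^{-0.06}).$$
If there is no near slope, the same quantity bounds the whole maximum, and we take $T=0$.

*Near slopes.* Let $s_-$ and $s_+$ be the smallest and largest near slopes. Choose a representation with $I(X;\hat X)\le R$ and $E\delta\le D(R)+\ell n^{-0.4}$. For near $s$ we have $E\rho_s\le2\ell n^{-0.4}$, so $\|\rho_s\|_1=O(\ell n^{-0.2})$ by (4). Since $T\ge\rho_{s_-}-\rho_{s_+}$, the bound on $ET_-$ follows.

Write a near slope as $s=(1-a)s_-+as_+$. Because $\delta+sr$ is affine in $s$, the function
$$h_s=\jmath_s-(1-a)\jmath_{s_-}-a\jmath_{s_+}=(1-a)\rho_{s_-}+a\rho_{s_+}-\rho_s$$
has $\|h_s\|_1=O(\ell n^{-0.2})$. Therefore $\|h_s\|_2\le\|h_s\|_1^{1/4}\|h_s\|_3^{3/4}=O(\ell n^{-0.05})$. By (10),
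$$E\max_{s\text{ near}}G(\jmath_s)\le E\max\{G(\jmath_{s_-}),G(\jmath_{s_+})\}+O(\ell n^{-0.03}).$$
The first term on the right is $E\,G(T)_+$, which by (2) equals $\sigma(T)/\sqrt{2\pi}+O(\ell n^{-1/6})$. Substitute in (9) and apply theorem 1. □

*Proof (Theorem 3).* For the upper bound, write
$$T=\min(T_+,\ell)+(T-\ell)_+-T_- .$$
Since $ET\le R+\ell n^{-0.4}$, the first part has mean at most $R+O(\ell n^{-0.2})$. A variable in $[0,\ell]$ with mean $\mu$ has variance at most $\mu(\ell-\mu)$. The second part has $L^2$ norm at most $\sqrt2$ by (8). The third has $L^2$ norm $O(\ell n^{-0.05})$, by the interpolation used above. With $m=\min(R,\ell/2)$ we get
$$\sigma(T)\le\sqrt{m(\ell-m)}+\sqrt2+O(\ell n^{-0.05}),$$
and lemma 8 gives the upper bound.

For the lower bound let $Y=X$ with $H(X)=R$. Then $D(R)=0$ and $\Lambda\ge\sqrt n\,G(d_0)_+$, where $d_0(x)=-\log p(x)$. By theorem 1 and (2),
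$$\sqrt n\,\Delta_n(k,R)\ge\sigma(d_0)/\sqrt{2\pi}-O(\ell n^{-1/6}).\tag{11}$$
This proves the claim if $\ell\le2$ or $R=0$.

Otherwise give one letter probability $1-a$ and spread $a$ evenly over the others, choosing $a\le\frac12$ so that the entropy is $R$. Let $u=\log\frac{(k-1)(1-a)}a\ge\ell-1$. Then $R=au-\log(1-a)$, so $au\le R\le a(u+2)$. Hence
$$\sigma(d_0)^2=au\,(u-au)\ge R\,\frac u{u+2}\,(u-R)\ge R(\ell-R)(1-2/\ell)^2 .$$
Thus $\sigma(d_0)\ge\sqrt{R(\ell-R)}-1$. □

For small $k$ the term $\vartheta$ is not negligible. In the binary case it can be determined. Let $v(R)$ be the variance of $-\log p(Y)$ for a bit $Y$ of entropy $R$, and put $v(R)=0$ for $R>\log2$.

**Theorem 4.** *For every $R>0$, $\ \sqrt n\,\Delta_n(2,R)\to\sqrt{v(R)/2\pi}$.*

*Proof.* The lower bound is (11) when $R\le\log 2$. For larger $R$ it is given by a constant $X$.

For the upper bound choose any source for each $n$, and let $T_n$ be given by lemma 8. We must show that $\limsup\sigma(T_n)^2\le v(R)$, and we may ignore those $n$ with $T_n=0$. The quantities involved depend only on the law $P_n$ of $p_X$, which we view as a point of $[0,1]$. Pass to a subsequence along which $P_n\to P$ weakly and $s_\pm\to t_\pm\in[0,1]$. Put $\jmath_0=0$ and $F(0)=0$.

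*Passing to the limit.* For $\eta>0$ take a finite set $\mathcal N$ of strictly positive laws such that every $q$ has some $q'\in\mathcal N$ with $q'\ge e^{-\eta}q$. Restricting $Q$ to $\mathcal N$ raises $F$ by at most $\eta$. For such $Q$, the function $\jmath_{s,Q}(x)$ is jointly continuous in $p_x$, $Q$ and $s>0$. Also $F(s)\le\eta+s\log|\mathcal N|$. It follows that $F$ is jointly continuous in the source and in $s\in[0,1]$. By (5), the limit source has $b(t_\pm)=0$.

If $t_\pm>0$, a $Q$ on $\mathcal N$ that is $\eta$-optimal for $(P,t_\pm)$ is eventually $2\eta$-optimal for $(P_n,s_\pm)$. By (4), the continuous function $\jmath_{t_\pm,Q}$ is then within $O(\sqrt\eta)$ of $\jmath_{s_\pm}$ in $L^1(P_n)$, and of $\jmath_{t_\pm}$ in $L^1(P)$. If $t_\pm=0$, the zero function serves instead. Hence $T_n$ converges in law to $T=\jmath_{t_+}-\jmath_{t_-}$, and the variances converge by (8). If $t_-=t_+$ we are done.

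*The limit source.* Suppose $t_-<t_+$. The convex function $b$ vanishes on $[t_-,t_+]$, so $F$ is affine there with slope $R$. Fix an interior point $s$. Since $e^{-d(x,q)/s}$ is continuous in $q$, a weak limit $Q$ of a minimizing sequence satisfies $\jmath_{s,Q}=\jmath_s$.

The function $t\mapsto\jmath_{t,Q}(x)$ is concave. Its second derivative is $-t^{-3}$ times the variance of $d(x,\cdot)$ under $Q$ tilted by $e^{-d/t}$. Its expectation is at least $F(t)$, with equality at $s$, so it equals $F$ on the whole interval. The variance must therefore vanish for almost every $x$. That is, $d(x,\cdot)$ takes $Q$-almost surely only one finite value $\delta(x)$. By (4), for every positive $t$ in the interval,
$$\jmath_t=\jmath_{t,Q}=\delta+tr,\qquad r(x)=-\log Q\{q:d(x,q)<\infty\},\qquad Er=R .$$

Suppose that $Q$ gives positive mass to strictly positive laws. By Fubini's theorem one such law $q$ has $d(X,q)=\delta(X)$ almost surely. Then (3) reads $Ee^{r}\le1$, which contradicts $Er=R>0$.

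So $Q$ is carried by the two point masses. Since $\jmath_s$ is finite, $Y$ is a function of $X$ and $\delta=0$. The optimal weights are then $p_Y$, so $r=-\log p(Y)$ and $H(Y)=R$. Finally $T=(t_+-t_-)r$ has variance at most $v(R)$. □

## 7 Conclusions and Further Research

We have replaced the limit in the IB coding theorem by a formula that holds at every block length and rate, for arbitrary alphabets and with no regularity conditions. The IB solutions still determine the answer, but all slopes are needed together. The formula shows that the coordinatewise and the block criteria agree up to $O(L_n/n)$. It also shows that the gap to the IB-curve is governed by the size of the target alphabet, and not by the size of the data alphabet.

Theorem 1 does not resolve terms of order $\log n/n$. At rates where the whole gap has this order, it does not give the coefficient. Our codes also use a reproduction alphabet that may grow with $n$. Several questions remain open:

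1. Is $Y=X$ exactly the worst source for every $k$, once the gap is maximized over the rate?
2. How many reproduction symbols are needed to attain theorem 1?
3. Is there a similar formula for samples with memory?

## References

1. I. Csiszár. On an extremum problem of information theory. *Studia Sci. Math. Hungar.*, 9, 1974.
2. N. Elkayam and M. Feder. One shot approach to lossy source coding under average distortion constraints. In *Proc. ISIT*, 2020.
3. Y. Fan. Exact redundancy under average and almost-sure distortion constraints. arXiv:2611.19729, 2026.
4. R. Gilad-Bachrach, A. Navot, and N. Tishby. An information theoretic tradeoff between complexity and accuracy. In *Proc. COLT*, 2003.
5. L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 38, 2010.
6. P. Harremoës and N. Tishby. The information bottleneck revisited or how to choose a good distortion measure. In *Proc. ISIT*, 2007.
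7. I. Kontoyiannis. Pointwise redundancy in lossy data compression and universal lossy data compression. *IEEE Trans. Inf. Theory*, 46, 2000.
8. I. Kontoyiannis and J. Zhang. Arbitrary source models and Bayesian codebooks in rate-distortion theory. *IEEE Trans. Inf. Theory*, 48, 2002.
9. V. Kostina and S. Verdú. Fixed-length lossy compression in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 58, 2012.
10. V. Kostina and S. Verdú. Nonasymptotic noisy lossy source coding. *IEEE Trans. Inf. Theory*, 62, 2016.
11. C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 64, 2018.
12. Y. Liu, S. Heidari Advary, and C. T. Li. Nonasymptotic oblivious relaying and variable-length noisy lossy source coding. arXiv:2501.13582, 2025.
13. H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 8, 1970.
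14. I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Math.*, 82, 2010.
15. Y. Y. Shkel and S. Verdú. A single-shot approach to lossy source coding under logarithmic loss. *IEEE Trans. Inf. Theory*, 64, 2018.
16. V. Y. F. Tan. Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources. arXiv:2611.13573, 2026.
17. N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. In *Proc. 37th Allerton Conference*, 1999.
18. H. S. Witsenhausen and A. D. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory*, 21, 1975.
19. H. Wu and H. Joudeh. Exponential error bounds for information bottleneck source coding problems. arXiv:2510.08364, 2025.
20. E.-H. Yang and Z. Zhang. On the redundancy of lossy source coding with abstract alphabets. *IEEE Trans. Inf. Theory*, 45, 1999.
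21. Z. Zhang, E.-H. Yang, and V. K. Wei. The redundancy of source coding with a fidelity criterion, part one: known statistics. *IEEE Trans. Inf. Theory*, 43, 1997.
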